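# Online Instrumental Variable Regression for Observable Hidden Markov Models: Square-Root Regret in Polynomial Time, and Its Optimality if Noisy Parity Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable regression learns a filter for a partially observed system by using the past as an instrument for features of the future. Its guarantees rest on two conditions: the features must determine the distribution of the hidden state (observability), and the instruments must be strongly correlated with that state (relevance). We determine the cost of dropping relevance for finite hidden Markov models. Suppose that a known feature map of the next few symbols makes the model $\sigma$-observable. We give an online algorithm whose expected regret against the true Bayes filter, on a single stream of length $T$, is $\sqrt T$ times a polynomial in the model size, $1/\sigma$ and $\log T$. This holds for logarithmic and squared loss, and the running time is polynomial in the size, $1/\sigma$ and $T$. We assume no mixing, no stationarity and no rank condition on the transitions. If learning parity with noise is hard, no polynomial-time algorithm can replace $\sqrt T$ by $T^{1/2-c}$ for any $c>0$, although logarithmic regret is attainable with unlimited computation.

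## Introduction

Predictive state methods describe a dynamical system by the expected features of its next few observations. Regressing later features on earlier ones is biased, because both contain the same noise. Instrumental variable regression (IVR) removes the bias by using functions of the past as instruments (Hefny, Downey, and Gordon 2015). Venkatraman et al. (2016) made this procedure online and used it to learn filters for nonlinear systems. They proved convergence to the batch IVR solution for i.i.d. data. Their experiments measure something that this guarantee does not cover: the error of the learned filter on dependent observations.

We study that error for hidden Markov models (HMMs). The obstacle is instrument relevance. Spectral bounds deteriorate with the smallest singular value of a past–future covariance matrix (Hsu, Kakade, and Zhang 2012), which observability does not control. Polylogarithmic regret for online linear IVR also assumes relevance (Della Vecchia and Basu 2023), and results for overcomplete HMMs restrict the time-reversed chain (Sharan et al. 2017).

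Published methods that avoid such conditions pay elsewhere. Likelihood and mixture methods are statistically efficient, but are not known to run in time polynomial in the number of states (Liu et al. 2022; Han, Jiang, and Wu 2024). Tabulating windows of the past takes time exponential in the window length (Sharan et al. 2018). Under $\sigma$-observability this is quasi-polynomial for fixed $\sigma$, with an exponent polynomial in $1/\sigma$ (Golowich, Moitra, and Rohatgi 2022; 2023). Other algorithms need to query the system at histories of their choice (Kakade et al. 2023; Liu and Moitra 2024).

We find the best regret exponent that polynomial time allows under observability alone, assuming that noisy parity is hard. Theorem 6 gives an unconditional $\sqrt T$ bound on a single stream. Theorem 7 shows that the exponent $1/2$ cannot be lowered efficiently.

The algorithm filters by a least-squares fit of the whole state trajectory. It simulates its own model and turns the residuals of failed fits into new instruments. To reach the exponent $1/2$, it assigns each history a residual budget, computed by a hierarchy of simulations of increasingly rare failures.

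Several ingredients have precedents. Sun et al. (2016) train filters on their own predicted states. Golowich, Liu, and Shetty (2025) control error growth with a program over the whole sequence, in a model with logit queries. We use the determinant potential of linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011), and we evaluate the hierarchy lazily, in the spirit of Kapralov et al. (2020).

## Hidden Markov Models as Instrumental Variable Models

An HMM has states $\xi_t\in\{1,\dots,n\}$ and symbols $o_t$ in a finite alphabet $\mathcal O$, where $n,|\mathcal O|\ge2$. It is specified by the matrices
$$A_o(i,j)=\Pr(o_t=o,\ \xi_t=j\mid \xi_{t-1}=i).$$
This includes the usual model with separate transition and emission matrices. We write $P_\mu$ for the law of the symbols when $\xi_0\sim\mu$, and $P_i$ when $\xi_0=i$. Unmarked vector norms are Euclidean, $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\mathrm{TV}$ is total variation distance.

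The learner has a polynomial-time feature map $\phi:\mathcal O^k\to\mathbb Q^d$ with first coordinate $1$ and $\|\phi\|\le\sqrt2$. Let $\Phi$ be the $d\times n$ matrix with columns $\mathbf E[\phi(o_{1:k})\mid\xi_0=i]$. For $0<\sigma\le1$, the HMM is **$\sigma$-observable** if
$$\|\Phi v\|\ge\sigma\|v\|\qquad\text{for all }v\in\mathbb R^n. \tag{1}$$
Indicators of the $k$-tuples give the standard multi-step condition. Stacking scaled indicators of the individual symbols gives the future window of Venkatraman et al. (2016). The **size** of the problem is $S=n+|\mathcal O|+k+d+1/\sigma$.

After seeing $o_{1:t}$, the learner forecasts $o_{t+1}$ by a distribution $\hat p_t$. The Bayes filter knows the HMM and uses the true conditional law $p_t$. The expected excess squared and logarithmic losses over $T\ge2$ steps are
$$\mathrm{Reg}_{\rm sq}=\sum_{t=0}^{T-1}\mathbf E\|p_t-\hat p_t\|^2,\qquad \mathrm{Reg}_{\log}=\sum_{t=0}^{T-1}\mathbf E\,\mathrm{KL}(p_t\,\|\,\hat p_t).$$
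Pinsker's inequality gives $\mathrm{Reg}_{\rm sq}\le\mathrm{Reg}_{\log}$.

With unlimited computation, a standard mixture has logarithmic regret. Put $G=Tn|\mathcal O|$. Some HMM with entries in $\mathbb Z/G$ dominates $(1-1/T)A_o$ entrywise for every $o$. Started from the uniform distribution, it gives each string of length $T$ at least $1/(4n)$ of its true probability. The uniform mixture of all such grid HMMs therefore has
$$\mathrm{Reg}_{\log}\le n^2|\mathcal O|\ln(G+1)+\ln(4n). \tag{2}$$
The number of components is exponential in $n^2|\mathcal O|$.

To obtain the IVR formulation, fix a window length $H$ and a prior $\mu$, and write $P=P_\mu$. Set $x_0=e_1$, the first unit vector, and $x_s=\phi(o_{s+1:s+k})$ for $1\le s\le H$. The unnormalized predictive state of $h\in\mathcal O^s$ is
$$Q(h)=\mathbf E[x_s\mathbf 1\{o_{1:s}=h\}].$$
There are vectors $W_s(f)$, indexed by strings $f$, such that $W_s(\emptyset)=e_1$ and
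$$P(hf)=\langle W_s(f),Q(h)\rangle,\qquad \sum_{f\in\mathcal O^l}\|W_s(f)\|\le\Lambda:=n/\sigma\quad\text{for every }l. \tag{3}$$
Indeed, take $W_0(f)=P(f)e_1$. For $s\ge1$ and nonempty $f$, take $W_s(f)=(\Phi^\dagger)^\top(P_i(f))_{i\le n}$. This works because $\Phi^\dagger Q(h)$ has entries $\Pr(o_{1:s}=h,\xi_s=i)$.

An **instrument** $z$ is a family of functions $z_{s,o}:\mathcal O^s\to\mathbb R^{2d}$, for $0\le s<H$ and $o\in\mathcal O$, with $\|z_{s,o}(h)\|\le1$. Its moments are
$$M_{s,o}(z)=\mathbf E\left[\begin{pmatrix}x_s\\ \mathbf 1\{o_{s+1}=o\}x_{s+1}\end{pmatrix}z_{s,o}(o_{1:s})^\top\right]=\sum_{h\in\mathcal O^s}\begin{pmatrix}Q(h)\\Q(ho)\end{pmatrix}z_{s,o}(h)^\top. \tag{4}$$
They form a block-diagonal matrix $M(z)$ of dimension $D=2dH|\mathcal O|$. The block-diagonal random matrix being averaged has squared Frobenius norm at most $4H|\mathcal O|\le2D$.

Put $\zeta_s(of)=(-W_s(of),\,W_{s+1}(f))\in\mathbb R^{2d}$. By (3), every instrument satisfies the exogeneity relation
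$$\zeta_s(of)^\top M_{s,o}(z)=0. \tag{5}$$

For now we suppose that moments can be requested. An answer has **tolerance** $\tau$ if it is a block-diagonal matrix $\hat M$ with $\|\hat M-M(z)\|_F\le\tau$. Later we compute the answers from the stream.

## Online Instrumental Variable Regression with Simulated Instruments

The learner maintains a block-diagonal matrix $\Sigma$. It starts at $\tau^2I$ and increases by $\hat M\hat M^\top$ with each answer. Given $\tau,\delta\in(0,1)$, let $K$ be the least positive integer with $2^K>(1+4K/\tau^2)^D$, so that $K=O(D\log(D/\tau))$. Set
$$L=\left\lceil12\ln\frac{4K^3|\mathcal O|^H}{\delta}\right\rceil,\qquad g=1+4HL,\qquad m=\lceil\log_g(1/\tau)\rceil,\qquad C=12gD.$$
Note that $m\le K$ and $1/\tau\le g^m\le g/\tau$.

A **node** is a string of length less than $H$. From $\Sigma$ and random seeds we define a next-symbol distribution $R(\cdot\mid h)$ at each node. Their products define $R(h)$ and a law $R$ on $\mathcal O^H$. The definition proceeds through levels $j=1,\dots,m$. Initially no node is *$0$-good*, and $a_1(h)=1$ for all $h$.

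**Fitting a trajectory.** The budget of $h$ at level $j$ is
$$\beta_j(h)=Cg^{j-1}/a_j(h).$$
For a string $v$ of length $t+1$, define
$$J_j(v)=\min_{\substack{u_1,\dots,u_{t+1}\in\mathbb R^d\\u_0=e_1}}\ \sum_{s=0}^{t}\|r_s(u)\|^2,\qquad r_s(u)=\frac{\Sigma_{s,v_{s+1}}^{-1/2}\,(u_s,u_{s+1})}{R(v_{1:s})\,\beta_j(v_{1:s})}. \tag{6}$$
This least-squares problem seeks a trajectory of predictive states whose transitions are explained by the moments collected so far.

Going through the nodes in order of length, call $h$ **$j$-good** if its proper prefixes are $j$-good and $J_j(ho)\le1$ for every $o$. The update below ensures that $\beta_{j+1}\ge\beta_j$, so a $j$-good node is also $(j+1)$-good.

At the first level at which $h$ is good, let $\hat P(ho)$ be the first coordinate of $u_{|h|+1}$ in the minimizer for $ho$. Normalize the positive part of $(\hat P(ho))_o$, using the uniform distribution if that part is zero. Then round by a fixed rule, with $\ell_1$ error at most $\tau$, to a strictly positive distribution whose entries have $O(\log(|\mathcal O|/\tau))$ binary digits. The result is $R(\cdot\mid h)$, and later levels do not change it. At nodes that are not $m$-good, $R(\cdot\mid h)$ is uniform.

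**Updating the budgets.** Let $E_j\subseteq\mathcal O^H$ contain the strings with a proper prefix that is not $j$-good, and put $\pi_j(h)=R(E_j\mid h)$. Thus $1=\pi_0\ge\pi_1\ge\cdots$.

A *rollout* from $h$ extends $h$ according to $R$, using a seed of random bits. It can be stopped at its first node that is not $j$-good. Its membership in $E_j$ therefore depends only on the seed and on levels up to $j$.

**Test $(h,j)$** performs $Lg\,a_j(h)$ rollouts from $h$ and *passes* if at most $L/2$ of them lie in $E_j$. Each level has its own list of $Lg^j$ independent seeds, and every test at that level uses an initial segment of the list. Set
$$a_{j+1}(h)=\begin{cases}g\,a_j(h)&\text{if test }(h,j)\text{ passes},\\ a_j(h)&\text{otherwise}.\end{cases}$$
A budget thus grows by the factor $g$ only where failures remain too frequent. All these quantities are evaluated on demand.

**Generating an instrument.** For $\omega\in E_j$, let $h'$ be its shortest prefix that is not $j$-good, and let $o'$ be the first symbol with $J_j(h'o')>1$. Call $v=h'o'$ the *witness* of $\omega$. With $\hat u$ the minimizer of (6) for $v$, let $y_s=r_s(\hat u)/\sqrt{J_j(v)}$. Define
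$$z_{s,o}(h)=a_j(h)\,\mathbf E_{\omega\sim R}\big[\mathbf 1\{\omega\in E_j,\ s<|v|,\ v_{s+1}=o\}\,y_s\ \big|\ \omega_{1:s}=h\big]. \tag{7}$$
The continuation of $h$ in (7) is simulated, so $z$ depends only on the past of the real sequence.

**Algorithm 1** Online IVR with Simulated Instruments

```
Input:  window length H, tolerance τ, confidence δ, a source of moments
Output: a distribution R on strings of length H
1: Σ ← τ² I
2: for at most K rounds do
3:     draw fresh seeds; together with Σ they define R
4:     if tests (∅,1), ..., (∅,m) all pass then return R
5:     j ← the first level whose test at ∅ fails
6:     z̃ ← a Monte Carlo approximation of the instrument (7)
7:     request an estimate M̂ of M(z̃)
8:     Σ ← Σ + M̂ M̂ᵀ
9: return the uniform distribution
```

Any computation that exceeds the polynomial time bound proved below is aborted. It returns zero in place of an instrument value and the uniform distribution in place of a model or forecast.

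## Performance Analysis

We state three lemmas and then the theorem that they imply. Complete proofs follow the references.

Call test $(h,j)$ *accurate* if three conditions hold:

- If it passes, then $\pi_j(h)\le1/(ga_j(h))$.
- If it fails, then $\pi_j(h)\ge1/(4ga_j(h))$.
- For each $1\le i\le j$, at most $2\max\{L,\ Lg\,a_j(h)\pi_{i-1}(h)\}$ of its rollouts lie in $E_{i-1}$.

**Lemma 1.** *For any fixed $\Sigma\succ0$, all tests are accurate with probability at least $1-\delta/(2K)$. In that case, for every node $h$ and every $j\le m$,*
$$a_j(h)\,\pi_{j-1}(h)\le1,\qquad \beta_m(h)\le C+4C\sum_{i=1}^{m-1}g^{i+1}\pi_i(h). \tag{8}$$
*Moreover, each test, rollout or value $R(\cdot\mid h)$ can be computed by solving $\mathrm{poly}(H,|\mathcal O|,g,1/\tau)$ problems of the form (6).*

The next lemma shows that a failed test supplies the relevance that is usually assumed.

**Lemma 2.** *Suppose that all tests are accurate and that $j$ is the first level whose test at $\emptyset$ fails. Then (7) is an instrument and $\|\Sigma^{-1/2}M(z)\|_F\ge3$.*

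**Lemma 3.** *Assume (1). Suppose that $\Sigma$ was built from fewer than $K$ answers of tolerance $\tau$, that all tests are accurate, and that all tests at $\emptyset$ pass. Then, on $\mathcal O^H$,*
$$\mathrm{TV}(P,R)\le\kappa\tau,\qquad \kappa=9H^2|\mathcal O|\,\Lambda\,Cgm\sqrt K.$$

**Theorem 4.** *Let $P=P_\mu$ come from a $\sigma$-observable HMM, with any prior $\mu$. Outside an event of probability $\delta$, if all answers given to Algorithm 1 have tolerance $\tau$, then it makes fewer than $K$ requests and returns $R$ with*
$$\mathrm{TV}(P,R)\le\kappa\tau,\qquad \kappa\le\mathrm{poly}\big(S,H,\log(1/\tau),\log(1/\delta)\big).$$
*The algorithm, each instrument evaluation and each evaluation of $R(\cdot\mid h)$ take time polynomial in $S$, $H$, $1/\tau$, $\log(1/\delta)$ and the bit length of the inputs.*

*Proof sketch.* By Lemma 2, each update doubles $\det\Sigma$. The trace of $\Sigma$ grows only linearly, so this happens fewer than $K$ times. Lemma 3 applies when the algorithm stops. □

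The error is linear in $\tau$, and this is what produces the exponent $1/2$. With a constant budget $\beta$, the same arguments bound the failure probability by order $1/\beta$ and the fitting error by order $\tau\beta$, which gives only $\sqrt\tau$. The hierarchy reduces the failure probability to $\tau$ while the *average* budget grows only polylogarithmically in $1/\tau$.

## Online Learning on a Single Stream

Observability makes the filter forget its prior even if the chain does not mix. Golowich, Moitra, and Rohatgi (2023) proved sharper bounds of this kind. We prove the version that we need by the exterior-product argument of Benoist et al. (2019).

**Lemma 5.** *Assume (1), and let $L_0=\lceil64n^{10}/\sigma^2\rceil$. For every prior $b$, every state $i$ with $b(i)>0$, and $h\sim P_i$ of length $t$, the next-symbol laws satisfy*
$$\mathbf E\,\mathrm{TV}\big(P_i(\cdot\mid h),P_b(\cdot\mid h)\big)\le b(i)^{-1/2}\,n^2\,2^{-\lfloor t/(kL_0)\rfloor}.$$

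Choose $H=1+kL_0\lceil\log_2(n^3T^2)\rceil$ and the block length $B=H+k$. Let $K_*$ be the value of $K$ for $\tau=1/T$, and put
$$\Gamma=\left\lceil4n^2DK_*\sqrt{2\ln\big(2K_*(n^2+D^2)T\big)}\right\rceil,\qquad \tau_N=\Gamma/\lfloor\sqrt N\rfloor.$$

**Algorithm 2** Forecasting on a Single Stream

```
Input:  n, σ, φ, T and the observations o_1, ..., o_t
Output: the forecast p̂_t
1: t₀ ← t − H + 1;  N ← ⌊t₀/B⌋
2: if N < 1 or τ_N ≥ 1 then return the uniform distribution
3: take the N consecutive blocks of length B that end at time t₀
4: assign each block independently and uniformly to one of K* groups
5: R ← Algorithm 1 with τ = τ_N and δ = 1/T; answer request r by summing
       the random matrix in (4) over group r and multiplying by K*/N
6: return (1 − 1/T) R(· | o_{t₀+1}, ..., o_t) + (1/T) · uniform
```

**Theorem 6.** *For every $n$-state HMM that is $\sigma$-observable through $\phi$, and every initial distribution, Algorithm 2 runs in time $\mathrm{poly}(S,T)$ and satisfies*
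$$\sum_{t=0}^{T-1}\mathbf E\,\mathrm{TV}(p_t,\hat p_t)\le\mathrm{poly}(S,\log T)\sqrt T,\qquad \mathrm{Reg}_{\rm sq}\le\mathrm{Reg}_{\log}\le\mathrm{poly}(S,\log T)\sqrt T.$$
*The polynomials have absolute degrees and coefficients.*

*Proof sketch.* The past blocks supply the moments of $P_\mu$, where $\mu$ is the empirical distribution of their hidden starting states. If the current starting state has occurred $c$ times among $N$ blocks, the forecast error is of order $(N/c)N^{-1/2}$. Summing over the visits to each state gives a harmonic series. □

## A Computational Lower Bound

A noisy parity sample with secret $\theta\in\{0,1\}^\ell$ is a pair $(x,y)$. Here $x$ is uniform on $\{0,1\}^\ell$, and $y$ is $\langle\theta,x\rangle\bmod2$, flipped with probability $1/10$. We use the standard decisional hardness assumption (Blum et al. 1993).

**Noisy parity assumption.** No randomized $\mathrm{poly}(\ell)$-time algorithm distinguishes independent samples with a common uniform secret from uniform pairs with advantage at least $1/4$ for all large $\ell$.

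**Theorem 7.** *Under the noisy parity assumption, there is no constant $c>0$ and forecaster running in time $\mathrm{poly}(S,T)$ that, given $(n,\sigma,\phi,T)$, achieves*
$$\mathrm{Reg}_{\rm sq}\le\mathrm{poly}(S)\,T^{1/2-c}$$
*for all $T$ and all $\sigma$-observable HMMs. The same holds for $\mathrm{Reg}_{\log}$. This is true even for $k=1$ and for chains that return to a fixed state at least once every $n$ steps.*

*Proof sketch.* We hide a noisy parity in a branch that is entered with probability $p\approx T^{-1/2}$. Each state occasionally emits a noisy report of its identity and resets, which ensures observability. Reports from the common branch mask those from the rare one, so about $1/p^2$ steps are needed to exploit them. During that time the Bayes filter predicts about $pT$ parity labels that an efficient learner cannot predict. □

Embedding parities in HMMs goes back to Kearns et al. (1994) and Mossel and Roch (2005). Those instances violate observability and rule out efficient learning altogether. Ours are efficiently learnable, and only the rate is obstructed. Shalev-Shwartz, Shamir, and Tromer (2012) constructed a gap in rates for a supervised learning problem.

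## Conclusion

Observability alone suffices to learn the filter of a finite HMM from one stream with $\sqrt T$ regret, up to factors polynomial in the size and $\log T$, in polynomial time. If noisy parity is hard, this exponent is optimal among polynomial-time algorithms, whereas (2) shows that the statistical regret is at most logarithmic.

These are complexity results. Algorithm 2 stores the stream, and its polynomials are large. The analysis assumes a finite alphabet, a correctly specified model and known features. The lower bound concerns guarantees that are polynomial in the model size, since for a fixed size the mixture in (2) is itself polynomial in $T$. Attaining the same regret with little memory, or with continuous observations, remains open.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NIPS*.

Benoist, T.; Fraas, M.; Pautrat, Y.; and Pellegrini, C. 2019. Invariant measure for quantum trajectories. *Probability Theory and Related Fields* 174.

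Blum, A.; Furst, M.; Kearns, M.; and Lipton, R. 1993. Cryptographic primitives based on hard learning problems. In *CRYPTO*.

Della Vecchia, R., and Basu, D. 2023. Stochastic online instrumental variable regression: Regrets for endogeneity and bandit feedback. arXiv:2302.09357.

Golowich, N.; Liu, A.; and Shetty, A. 2025. Provably learning from modern language models via low logit rank. arXiv:2512.09892.

Golowich, N.; Moitra, A.; and Rohatgi, D. 2022. Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446.

Golowich, N.; Moitra, A.; and Rohatgi, D. 2023. Planning and learning in partially observable systems via filter stability. In *STOC*.

Han, Y.; Jiang, T.; and Wu, Y. 2024. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. In *COLT*.

Hefny, A.; Downey, C.; and Gordon, G. 2015. Supervised learning for dynamical system learning. In *NIPS*.

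Hsu, D.; Kakade, S.; and Zhang, T. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences* 78(5).

Kakade, S.; Krishnamurthy, A.; Mahajan, G.; and Zhang, C. 2023. Learning hidden Markov models using conditional samples. arXiv:2302.14753.

Kapralov, M.; Mitrović, S.; Norouzi-Fard, A.; and Tardos, J. 2020. Space efficient approximation to maximum matching size from uniform edge samples. In *SODA*.

Kearns, M.; Mansour, Y.; Ron, D.; Rubinfeld, R.; Schapire, R.; and Sellie, L. 1994. On the learnability of discrete distributions. In *STOC*.

Liu, A., and Moitra, A. 2024. Model stealing for any low-rank language model. arXiv:2411.07536.

Liu, Q.; Chung, A.; Szepesvári, C.; and Jin, C. 2022. When is partially observable reinforcement learning not scary? In *COLT*.

Mossel, E., and Roch, S. 2005. Learning nonsingular phylogenies and hidden Markov models. In *STOC*.

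Shalev-Shwartz, S.; Shamir, O.; and Tromer, E. 2012. Using more data to speed-up training time. In *AISTATS*.

Sharan, V.; Kakade, S.; Liang, P.; and Valiant, G. 2017. Learning overcomplete HMMs. In *NIPS*.

Sharan, V.; Kakade, S.; Liang, P.; and Valiant, G. 2018. Prediction with a short memory. In *STOC*.

Sun, W.; Venkatraman, A.; Boots, B.; and Bagnell, J. A. 2016. Learning to filter with predictive state inference machines. In *ICML*.

Venkatraman, A.; Sun, W.; Hebert, M.; Bagnell, J. A.; and Boots, B. 2016. Online instrumental variable regression with applications to online linear system identification. In *AAAI*.

## Proofs of Theorems and Lemmas

### Proof of Theorem 4

We first specify line 6 of Algorithm 1. Replace the expectation in (7) by an average over
$$O\big(D^2\tau^{-4}\log(KD|\mathcal O|^H/\delta)\big)$$
rollouts, with fresh seeds shared by all nodes. Project the result onto the unit ball and round it toward zero to sufficient precision. Call the result $\tilde z$.

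Each term of the average has norm at most $a_j(h)\le g^{m-1}\le1/\tau$. If the tests are accurate, the values of $z$ lie in the unit ball by Lemma 2, so projection does not increase the error. Hoeffding's inequality and a union bound over coordinates and nodes then give, with probability at least $1-\delta/(2K)$,
$$\|\tilde z_{s,o}(h)-z_{s,o}(h)\|\le\tau/\sqrt{2D}\qquad\text{for all }s,o,h.$$
By (4), this implies $\|M(\tilde z)-M(z)\|_F\le\tau$.

Each round uses fresh seeds. By Lemma 1, outside an event of probability $\delta$, all tests are accurate and all these approximations hold in every round. Suppose also that the answers have tolerance $\tau$.

Since $\Sigma\succeq\tau^2I$, Lemma 2 shows that at each update
$$\|\Sigma^{-1/2}\hat M\|_F\ge3-\|\hat M-M(z)\|_F/\tau\ge1.$$
Consequently
$$\frac{\det(\Sigma+\hat M\hat M^\top)}{\det\Sigma}\ge1+\|\Sigma^{-1/2}\hat M\|_F^2\ge2.$$
Also $\|\hat M\|_F^2\le(\sqrt{2D}+1)^2\le4D$, because $D\ge4$. After $K$ updates, the arithmetic–geometric mean inequality would give
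$$2^K\le\det(\Sigma/\tau^2)\le(1+4K/\tau^2)^D,$$
contrary to the choice of $K$. The algorithm therefore returns at line 4 after fewer than $K$ updates, and Lemma 3 bounds its error.

Lemma 1 bounds the number of problems (6) that are solved. Each has a rational quadratic objective, whose bit length is polynomial because $R$ is rounded. It can therefore be solved exactly in polynomial time. Square roots are needed only in $y_s$, where the precision above suffices. □

### Proof of Theorem 6

Fix a time $t$ with $N\ge1$ and $\tau_N<1$. Let $\xi^{(0)},\dots,\xi^{(N)}=\xi_{t_0}$ be the hidden states at the block boundaries. Let $\mu$ be the empirical distribution of $\xi^{(0)},\dots,\xi^{(N-1)}$, and let $\Pi$ be the $B$-step transition matrix. Since $\tau_N\ge1/T$, there are at most $K_*$ requests.

*Tolerance of the answers.* Put
$$\epsilon=K_*\sqrt{2\ln\big(2K_*(n^2+D^2)T\big)/N}.$$
Let $N_r(a,b)$ count the blocks of group $r$ that begin in state $a$ and end in state $b$. The variables
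$$\frac{K_*}{N}\mathbf 1\{\text{block }i\text{ is in group }r,\ \xi^{(i)}=a,\ \xi^{(i+1)}=b\}-\frac1N\mathbf 1\{\xi^{(i)}=a\}\Pi(a,b),$$
for $0\le i<N$, are martingale differences bounded by $K_*/N$. By Azuma's inequality, each of the $K_*n^2$ bounds
$$\big|K_*N_r(a,b)/N-\mu(a)\Pi(a,b)\big|\le\epsilon \tag{9}$$
fails with probability at most $\delta'=1/(K_*(n^2+D^2)T)$.

Now condition on the boundary states, the group assignment, the seeds, and the blocks in groups before $r$. The $r$-th instrument is then fixed. The blocks of group $r$ are independent, and each has the law of a block conditioned on its two boundary states. Let $Y(a,b)$ be the mean of the random matrix in (4) under that law, with $Y(a,b)=0$ if $\Pi(a,b)=0$. Then $\|Y(a,b)\|_F\le\sqrt{2D}$.

The conditional mean of the answer and the exact moment under $P_\mu$ are, respectively,
$$\sum_{a,b}\frac{K_*N_r(a,b)}{N}Y(a,b)\qquad\text{and}\qquad\sum_{a,b}\mu(a)\Pi(a,b)Y(a,b).$$
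By (9) they differ by at most $n^2\sqrt{2D}\,\epsilon$ in Frobenius norm. Entries of the random matrix lie in $[-2,2]$. By Hoeffding's inequality, each entry of the answer is within $2\epsilon$ of its conditional mean, except with probability $\delta'$.

Thus, with probability at least $1-1/T$, all answers have error at most $(n^2\sqrt{2D}+2D)\epsilon\le\tau_N$. By Theorem 4, with probability at least $1-2/T$,
$$\mathrm{TV}(P_\mu,R)\le2\kappa_*\Gamma/\sqrt N, \tag{10}$$
where $\kappa_*=\mathrm{poly}(S,\log T)$ bounds $\kappa$ over all $\tau\ge1/T$. The exceptional event in that theorem concerns only the seeds given $\Sigma$, so the randomness of $\mu$ causes no difficulty. If $\tau_N\ge1$, then (10) holds trivially with $R$ uniform.

*Error of one forecast.* Write $i=\xi_{t_0}$, $c_t=N\mu(i)$ and $h=o_{t_0+1:t}$. Given all states and symbols up to $t_0$ and the learner's randomness, $R$ and $\mu$ are fixed and $h\sim P_i$. We pass from $p_t$ to $R(\cdot\mid h)$ in three steps.

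First, $p_t=P_b(\cdot\mid h)$, where $b$ is the posterior of $\xi_{t_0}$ given $o_{1:t_0}$. We have $\mathbf E\,b(i)^{-1/2}\le\sqrt n$. Lemma 5 and the choice of $H$ give
$$\mathbf E\,\mathrm{TV}\big(p_t,P_i(\cdot\mid h)\big)\le\frac{\sqrt n}{nT^2}\le\frac1T.$$

Second, if $c_t\ge1$ then $\mu(i)\ge1/T$. By Lemma 5, the conditional expectation of $\mathrm{TV}(P_i(\cdot\mid h),P_\mu(\cdot\mid h))$ is then at most $1/T$.

Third, the triangle inequality gives
$$\sum_{h\in\mathcal O^{H-1}}P_\mu(h)\,\mathrm{TV}\big(P_\mu(\cdot\mid h),R(\cdot\mid h)\big)\le2\,\mathrm{TV}(P_\mu,R).$$
If $c_t\ge1$ then $P_i\le(N/c_t)P_\mu$. On the event (10), the conditional expectation of $\mathrm{TV}(P_\mu(\cdot\mid h),R(\cdot\mid h))$ is therefore at most $4\kappa_*\Gamma\sqrt T/c_t$.

Add $2/T$ for the failure of (10) and $1/T$ for the uniform component of $\hat p_t$. With $c_t=0$ when $N=0$, we obtain for every $t$ with $t_0\ge0$
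$$\mathbf E\,\mathrm{TV}(p_t,\hat p_t)\le\frac5T+\Pr(c_t=0)+4\kappa_*\Gamma\sqrt T\ \mathbf E\,\frac{\mathbf 1\{c_t\ge1\}}{c_t}.$$

*Summation.* Within a residue class of $t_0$ modulo $B$, successive visits to a given state have $c_t=0,1,2,\dots$. Hence, on every sample path, $c_t=0$ at most $Bn$ times, and the other values of $1/c_t$ sum to at most $Bn(1+\ln T)$. Therefore
$$\sum_t\mathbf E\,\mathrm{TV}(p_t,\hat p_t)\le H+5+Bn+4\kappa_*\Gamma Bn(1+\ln T)\sqrt T.$$
Every coefficient here is polynomial in $S$ and $\log T$.

Finally, $\hat p_t(o)\ge1/(T|\mathcal O|)$, and $x\ln x\le(x-1)(1+\ln x)$ for $x\ge1$. Apply this with $x=p_t(o)/\hat p_t(o)$ and discard the negative terms of the divergence. This gives
$$\mathrm{KL}(p_t\,\|\,\hat p_t)\le\big(1+\ln(T|\mathcal O|)\big)\,\mathrm{TV}(p_t,\hat p_t),$$
which proves the regret bound. Algorithm 1 is called at most $T$ times with $\tau\ge1/T$, so the total time is $\mathrm{poly}(S,T)$. □

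### Proof of Theorem 7

*The HMM.* Fix $\theta\in\{0,1\}^\ell$. There are $n=3\ell+6$ states: a root, common states $c_0,\dots,c_\ell$, rare states $(t,b)$ for $0\le t\le\ell$ and $b\in\{0,1\}$, and label states $\lambda_0,\lambda_1$. The alphabet consists of $0$, $1$, `start`, `end`, `flag`, and one *report* symbol for each state.

Put $\eta=1/(\ell+3)$, and let $p$ be the largest power of $1/2$ that is at most $1/(10\sqrt{nT})$. The chain starts at the root. From any state $i$, with probability $\eta$ it emits a report drawn from
$$\nu_i=\tfrac12\delta_i+\tfrac12\,\mathrm{Uniform}\{1,\dots,n\}$$
and moves to the root. Otherwise it acts as follows.

- The root emits `start`. It moves to $(0,0)$ with probability $p$ and to $c_0$ otherwise.
- For $t<\ell$, state $c_t$ emits a uniform bit and moves to $c_{t+1}$.
- State $c_\ell$ emits `end` and moves to the root.
- For $t<\ell$, state $(t,b)$ emits a uniform bit $x_{t+1}$ and moves to $(t+1,\ b\oplus\theta_{t+1}x_{t+1})$.
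- State $(\ell,b)$ emits `flag` and moves to $\lambda_y$, where $y$ is $b$ flipped with probability $1/10$.
- State $\lambda_y$ emits $y$ and moves to the root.

Let $\phi$ be a constant followed by the indicator vector of the next symbol. The report rows of $\Phi$ form the matrix $\eta(I/2+\mathbf 1\mathbf 1^\top/(2n))$. Hence (1) holds with $\sigma=\eta/2$, and $S=O(\ell)$. The cycles between visits to the root are i.i.d. and have length at most $\ell+3$.

Let $P^\theta$ be the law of the first $T$ cycles, where we record the symbols and also the label $y$ of each flagged cycle.

*A process that can be simulated.* Define $\tilde P^\theta$ in the same way, except that state $(t,b)$ draws its reports from $\nu_{(t,0)}$. This process can be generated without knowing $\theta$: in each rare cycle, take the bits and the label from a fresh noisy parity sample.

The two laws of a cycle differ only on outcomes consisting of `start`, bits $x_{1:t}$ and a report $j$. Under $P^\theta$, such an outcome has probability
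$$w(x_{1:t})\big[(1-p)\nu_{c_t}(j)+p\,\nu_{(t,b)}(j)\big],\qquad w(x_{1:t})=\eta(1-\eta)^{t+1}2^{-t},$$
where $b$ is the partial parity. Under $\tilde P^\theta$, $b$ is replaced by $0$. The weights $w$ sum to at most $1$, the bracket is at least $1/(2n)$, and $\|\nu_{(t,1)}-\nu_{(t,0)}\|^2=1/2$. The $\chi^2$ divergence per cycle, and hence the KL divergence, is thus at most $np^2$. Pinsker's inequality gives
$$\mathrm{TV}(P^\theta,\tilde P^\theta)\le\sqrt{Tnp^2/2}<0.08. \tag{11}$$

*The distinguisher.* Suppose that a forecaster as in the theorem exists. We may assume $c\le1/2$. For some $a\ge0$ and all large $\ell$, its squared-loss regret on these HMMs is at most $\ell^aT^{1/2-c}$. Choose
$$T=\ell^{\lceil(a+2)/c\rceil},\qquad F=\left\lfloor\frac p6\left\lfloor\frac T{\ell+3}\right\rfloor\right\rfloor=\Theta\big(\sqrt T/\ell^{3/2}\big).$$
Then $F\to\infty$ and the regret is $o(F)$.

Given the challenge pairs, simulate the stream and run the forecaster on it. Immediately after each `flag`, let the forecaster's *guess* be the bit to which it assigns more probability, with ties resolved to $0$. Choose $I$ uniformly from $\{1,\dots,F\}$. Accept if the $I$-th flag occurs before time $T$ and the guess there equals that cycle's label. This takes $\mathrm{poly}(\ell)$ time.

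If the pairs are uniform, each label is independent of everything up to and including its flag. The acceptance probability is then at most $1/2$.

Now apply the same test under $P^\theta$. A cycle is flagged with probability $p(1-\eta)^{\ell+2}\ge p/e$. The first $\lfloor T/(\ell+3)\rfloor$ cycles end by time $T$ and contain at least $2F$ flags in expectation. By Chernoff's inequality, at least $F$ flags occur before time $T$ with probability $1-o(1)$.

After a flag, the Bayes filter favors the true parity over the other bit by $0.8(1-\eta)\ge0.6$. A guess different from the true parity thus has $\|p_t-\hat p_t\|^2\ge0.18$. The expected number of such guesses is therefore $o(F)$. The $I$-th label equals the true parity with probability $0.9$, so the test accepts with probability at least $0.9-o(1)$.

By (11), the test accepts noisy parity samples with probability at least $0.82-o(1)$, for every $\theta$. Its advantage exceeds $1/4$ for large $\ell$, contradicting the assumption. The statement for logarithmic loss follows from $\mathrm{Reg}_{\rm sq}\le\mathrm{Reg}_{\log}$. □

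### Proof of Lemma 1

*Accuracy.* Condition on the seeds of levels below $j$. This fixes $a_j$, the sets $E_0,\dots,E_j$ and the functions $\pi_0,\dots,\pi_j$. The counts in test $(h,j)$ are then binomial, and Chernoff's inequality gives three bounds.

- If $\pi_j(h)>1/(ga_j(h))$, the count in $E_j$ has mean above $L$. The test passes with probability at most $e^{-L/8}$.
- If $\pi_j(h)<1/(4ga_j(h))$, the mean is below $L/4$. The test fails with probability at most $e^{-L/12}$.
- Each of the $j$ counting conditions fails with probability at most $e^{-L/3}$.

There are fewer than $|\mathcal O|^H$ nodes. The total probability of an inaccurate test is thus at most $m(m+1)|\mathcal O|^He^{-L/12}\le\delta/(2K)$.

*The bounds (8).* We have $a_1\pi_0=1$. If test $(h,j)$ passes, accuracy gives $a_{j+1}\pi_j\le1$ at $h$. If it fails, then $a_{j+1}\pi_j=a_j\pi_j\le a_j\pi_{j-1}\le1$ by induction.

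The budget starts at $C$ and changes only when a test $(h,i)$ fails. It then becomes $\beta_{i+1}(h)=Cg^i/a_i(h)\le4Cg^{i+1}\pi_i(h)$. This proves the second bound.

*Computation.* A *$j$-walk* starts at the empty string, follows a prescribed prefix, and continues according to a seed. At each node it runs tests $1,\dots,j-1$ and decides goodness at levels $1,\dots,j$. If the node is $j$-good, the walk computes its next-symbol distribution and proceeds. Otherwise it stops. Let $w_j$ be the largest number of problems (6) solved by a $j$-walk, including recursive calls.

To decide whether a rollout lies in $E_j$, run its $1$-walk, $2$-walk, and so on with the same seed. Stop when one of them reaches length $H$ or when the $j$-walk fails. The $i$-walk is run only if the rollout lies in $E_{i-1}$.

By (8), $a_j\pi_{i-1}\le a_j/a_i\le g^{j-i}$. An accurate test at level $j$ therefore runs at most $2Lg^{1+j-i}$ $i$-walks, and costs at most $\sum_{i\le j}2Lg^{1+j-i}w_i$. It follows that
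$$w_j\le Hj|\mathcal O|+H\sum_{j'<j}\sum_{i\le j'}2Lg^{1+j'-i}w_i\le Hj|\mathcal O|+4HL\sum_{i<j}g^{j-i}w_i.$$
Dividing by $g^j$ gives
$$w_j/g^j\le H|\mathcal O|+4HL\sum_{i<j}w_i/g^i.$$
By induction, $w_j/g^j\le H|\mathcal O|(1+4HL)^{j-1}$. Hence
$$w_j\le H|\mathcal O|\,g^{2j}\le H|\mathcal O|\,(g/\tau)^2.$$
This bounds the cost of rollouts and of values of $R$, and the sum above bounds the cost of tests. □

### Proof of Lemma 2

Since $\|y_s\|\le1$, (8) gives
$$\|z_{s,o}(h)\|\le a_j(h)\pi_j(h)\le a_j(h)\pi_{j-1}(h)\le1.$$
So $z$ is an instrument.

Fix $\omega\in E_j$ with witness $v$. The true trajectory $u^*_s=Q(v_{1:s})$ satisfies $u^*_0=e_1$. The normal equations for (6) give $\sum_s\langle r_s(\hat u),\,r_s(u^*)-r_s(\hat u)\rangle=0$. Therefore
$$1<\sqrt{J_j(v)}=\sum_{s<|v|}\frac{\big\langle y_s,\ \Sigma_{s,v_{s+1}}^{-1/2}\big(Q(v_{1:s}),Q(v_{1:s+1})\big)\big\rangle}{R(v_{1:s})\,\beta_j(v_{1:s})}.$$

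Multiply by $R(\omega)$ and sum over $\omega\in E_j$. For $s<|v|$ we have $v_{1:s}=\omega_{1:s}$, so the $s$-th term can be grouped by $h=\omega_{1:s}$ and $o=v_{s+1}$. The probability $R(h)$ of the prefix cancels the factor $R(h)$ in the denominator. Using $1/\beta_j=a_j/(Cg^{j-1})$, (7) and (4), we get
$$\pi_j(\emptyset)\le\frac1{Cg^{j-1}}\sum_{s,o}\sum_{h\in\mathcal O^s}\big\langle z_{s,o}(h),\ \Sigma_{s,o}^{-1/2}(Q(h),Q(ho))\big\rangle=\frac{\operatorname{tr}\big(\Sigma^{-1/2}M(z)\big)}{Cg^{j-1}}.$$
This step does not require $R$ to be close to $P$.

The earlier tests at $\emptyset$ passed, so $a_j(\emptyset)=g^{j-1}$. Accuracy of the failed test gives $\pi_j(\emptyset)\ge g^{-j}/4$. Hence
$$3D=\frac C{4g}\le\operatorname{tr}\big(\Sigma^{-1/2}M(z)\big)\le\sqrt D\,\|\Sigma^{-1/2}M(z)\|_F.\qquad\square$$

### Proof of Lemma 3

By (5), every answer satisfies $\|\hat M_{s,o}^\top\zeta_s(of)\|\le\tau\|\zeta_s(of)\|$. There are at most $K-1$ answers and $\Sigma$ starts at $\tau^2I$, so
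$$\|\zeta_s(of)\|_{\Sigma_{s,o}}\le\tau\sqrt K\,\|\zeta_s(of)\|. \tag{12}$$

All tests at $\emptyset$ pass, so $\pi_i(\emptyset)\le g^{-i}$ for $i\le m$. Also $\sum_{h\in\mathcal O^s}R(h)\pi_i(h)=\pi_i(\emptyset)$. By (8),
$$\sum_{h\in\mathcal O^s}R(h)\beta_m(h)\le4Cgm\qquad\text{for every }s<H. \tag{13}$$

Let $h\in\mathcal O^t$ be $m$-good, put $v=ho$, and let $u$ be the minimizer that defines $\hat P(v)$. We have $\hat P(v)=\langle W_{t+1}(\emptyset),u_{t+1}\rangle$ and $P(v)=\langle W_0(v),u_0\rangle$. Telescoping gives
$$\hat P(v)-P(v)=\sum_{s=0}^t\big\langle\zeta_s(v_{s+1:t+1}),\,(u_s,u_{s+1})\big\rangle.$$
Each residual in (6) has norm at most $1$, and the budgets used there are at most $\beta_m$. By Cauchy–Schwarz and (12),
$$|\hat P(v)-P(v)|\le\tau\sqrt K\sum_{s=0}^tR(v_{1:s})\,\beta_m(v_{1:s})\,\|\zeta_s(v_{s+1:t+1})\|.$$

Each summand is a function of the prefix times a function of the suffix, so its sum over $v$ factorizes. The sum over prefixes is bounded by (13). By (3), the sum over suffixes is at most $\Lambda+|\mathcal O|\Lambda\le2|\mathcal O|\Lambda$. Writing $\mathrm{err}(h)=\sum_o|\hat P(ho)-P(ho)|$ and summing over $t<H$, we obtain
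$$\sum_{h\ m\text{-good}}\mathrm{err}(h)\le8H^2|\mathcal O|\,\Lambda\,Cgm\sqrt K\,\tau. \tag{14}$$

Let $\Delta(h)=\mathrm{TV}(P(\cdot\mid h),R(\cdot\mid h))$ for the next symbol, with $\Delta(h)=0$ if $P(h)=0$. Taking positive parts does not increase $\mathrm{err}(h)$. For nonzero nonnegative vectors $a,b$ we have
$$\left\|\frac a{\|a\|_1}-\frac b{\|b\|_1}\right\|_1\le\frac{2\|a-b\|_1}{\|b\|_1}.$$
Including the rounding error, every $m$-good node therefore satisfies
$$P(h)\Delta(h)\le\mathrm{err}(h)+\tau P(h)/2. \tag{15}$$
If the positive part is zero, (15) holds because $\mathrm{err}(h)\ge P(h)$.

Finally, let $\Omega_t=\sum_{h\in\mathcal O^t}\min\{P(h),R(h)\}$. Then $\Omega_0=1$, $\Omega_H=1-\mathrm{TV}(P,R)$, and
$$\Omega_{t+1}\ge\Omega_t-\sum_{h\in\mathcal O^t}\min\{P(h),R(h)\}\,\Delta(h).$$
At each length, the nodes that are not $m$-good have total $R$-mass at most $\pi_m(\emptyset)\le\tau$. Applying (14) and (15) to the other nodes gives
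$$\mathrm{TV}(P,R)\le\tfrac32H\tau+8H^2|\mathcal O|\,\Lambda\,Cgm\sqrt K\,\tau\le\kappa\tau.\qquad\square$$

### Proof of Lemma 5

For row vectors $a,a'$, let $a\wedge a'$ have entries $a_ja'_{j'}-a_{j'}a'_j$ for $j<j'$. For probability vectors,
$$\tfrac12\|a-a'\|_1\le\|a\wedge a'\|_1\le\min\{1,\|a-a'\|_1\}. \tag{16}$$
The lower bound follows from $a_j-a'_j=\sum_{j'}(a_ja'_{j'}-a_{j'}a'_j)$. The upper bounds follow from the triangle inequality and the identity $a\wedge a'=(a-a')\wedge a'$.

Put $A_h=A_{h_1}\cdots A_{h_t}$, and let $X_h$ be its matrix of $2\times2$ minors. By Cauchy–Binet, $X_{hh'}=X_hX_{h'}$ and $(aA_h)\wedge(a'A_h)=(a\wedge a')X_h$. With $\|\cdot\|_\infty$ the largest absolute row sum, define
$$F_t=\sum_{h\in\mathcal O^t}\|X_h\|_\infty^{1/2}.$$
Then $F_0=1$ and $F_{t+t'}\le F_tF_{t'}$.

Let $b_{i,h}$ be the posterior of $\xi_t$ given $h$ when $\xi_0=i$, and let $\bar b_h$ be the posterior under the uniform prior. Row $(i,i')$ of $X_h$ equals $P_i(h)P_{i'}(h)\,b_{i,h}\wedge b_{i',h}$. By (16) and Cauchy–Schwarz, $F_t\le n^2$. With $\Delta_{i,h}=\|b_{i,h}-\bar b_h\|_1$, the same tools and Jensen's inequality give
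$$F_t\le\sum_{i\ne i'}\sum_h\sqrt{P_{i'}(h)}\sqrt{P_i(h)\Delta_{i,h}}\le n^2\big(\mathbf E\,\Delta_{i,h}^2\big)^{1/4},$$
where in the last expression $i$ is uniform and $h\sim P_i$.

Under the uniform prior, the chain rule for mutual information gives
$$\sum_{r=0}^{L_0-1}I\big(\xi_0;\ o_{rk+1:(r+1)k}\mid o_{1:rk}\big)\le\ln n.$$
By (1) and $\|\phi\|\le\sqrt2$, two state distributions at $\ell_1$ distance $\Delta$ induce laws on $\mathcal O^k$ at $\ell_1$ distance at least $\sigma\Delta/\sqrt{2n}$. By Pinsker's inequality, the $r$-th term is thus at least $\sigma^2\,\mathbf E\Delta_{i,h}^2/(4n)$, with $|h|=rk$. Hence some $r<L_0$ satisfies
$$F_{rk}\le n^2\left(\frac{4n\ln n}{\sigma^2L_0}\right)^{1/4}\le\frac12.$$
This $r$ is positive because $F_0=1$. Submultiplicativity now gives $F_t\le n^2\,2^{-\lfloor t/(kL_0)\rfloor}$.

Finally, let $b_h$ be the posterior under the prior $b$. We have $P_i(h)\le P_b(h)/b(i)$ and $\mathrm{TV}\le\sqrt{\mathrm{TV}}$. Together with (16), these give
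$$\sum_hP_i(h)\,\mathrm{TV}(b_{i,h},b_h)\le b(i)^{-1/2}\sum_h\|(e_i\wedge b)X_h\|_1^{1/2}\le b(i)^{-1/2}F_t.$$
Passing from state distributions to next-symbol laws cannot increase total variation. □
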